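\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\def\argmin{{\rm argmin}}
\def\Fluc{{\rm fluc}}

\begin{document}
\title{A Short Proof of V'yugin's Bound for Following the Perturbed
Leader with Unbounded Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with prediction with expert advice when no bound on
the one-step losses is known. V'yugin bounded the regret of a
perturbed leader algorithm in terms of the volume and the scaled
fluctuation of the game. We give a short proof of his theorem, for
the same algorithm and with smaller constants. The proof follows the
minimal perturbed loss from step to step and uses the fact that the
leader is ahead of the runner-up by at least an exponential random
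variable, in distribution. It needs neither an auxiliary algorithm nor
a comparison of the probabilities of choosing an expert under two
learning rates.
\end{abstract}

\section{Introduction}\label{intro}

The method of following the perturbed leader (FPL) goes back to
Hannan~\cite{Han57} and owes its modern form to Kalai and
Vempala~\cite{KaV05}. At each step Learner adds random noise to the
past cumulative losses of $N$ experts and follows the expert that
then looks best. Learner's regret is the amount by which his total
loss exceeds that of the best expert.

For losses in $[0,1]$ the method has a short analysis. One shows that
an infeasible algorithm, which sees the current losses in advance, has
small regret, and that FPL behaves almost like it;
see~\cite{KaV05}, or Hartline~\cite{Har26} for a recent account.
Hutter and Poland~\cite{HuP05} extended this scheme to decreasing
learning rates and bounded the expected regret after $T$ steps by
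$2\sqrt{2T\ln N}$.

V'yugin~\cite{Vyu10} allowed the losses $s^i_t$ to be arbitrary real
numbers. He measured time by the volume $v_t$, which grows at step $t$
by $\Delta v_t=\max_i|s^i_t|$. His main theorem\footnote{Theorem~1
of~\cite{Vyu10}. Numbers of statements and constants refer to the
arXiv text of August 2010.} assumes that
$\Delta v_t\le\gamma(t)v_t$ for a given non-increasing function
$\gamma$. It says that for each $\epsilon>0$ his FPL algorithm PROT
can be tuned to have expected regret at most
\begin{equation}\label{signed}
2\sqrt{(6+\epsilon)(1+\ln N)}\sum_{t=1}^T\gamma(t)^{1/2}\Delta v_t,
\end{equation}
and, when the losses are nonnegative, at most
\begin{equation}\label{nonneg}
2\sqrt{(2+\epsilon)(1+\ln N)}\sum_{t=1}^T\gamma(t)^{1/2}\Delta v_t.
\end{equation}
It also says that the expected regret is at most $o(v_T)$ if
$v_t\to\infty$ and $\gamma(t)\to0$.

The analysis for bounded losses does not cover this theorem. The
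learning rate of PROT is not monotone, and it is computed from
$v_{t-1}$, whereas the current losses are bounded in terms of $v_t$.
For this reason the infeasible algorithm of~\cite{Vyu10} gets a
learning rate of its own. The hardest part of that proof is a long
chain of estimates comparing the conditional probabilities of choosing
an expert under the two rates. We know of no other proof. Short
analyses that need no bound on the losses do exist for exponential
weights and other regularized leaders~\cite{CMS07,REGK14,OrP16}, but
these are different algorithms.

Our proof uses the following known ideas. The lack of memory of the
noise shows that the perturbed leader is seldom only slightly ahead;
this is due to Kalai and Vempala~\cite{KaV05}, and a similar estimate
underlies the ``lead pack'' of Devroye, Lugosi and Neu~\cite{DLN13}.
The two facts on exponential variables that we use appear in Lemma~1
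and in the proof of Theorem~4 of~\cite{HuP05}. Abernethy, Lee, Sinha
and Tewari~\cite{ALST14} use the expected perturbed optimum as a
potential, and estimate its increments through its Hessian.

What we add is a way to avoid the comparison of two learning rates.
Instead of estimating the probability that the leader changes, we keep
the size $G$ of the lead in the computation. If the current losses have
range $R$, a change of leader costs at most $(R-G)_+$, where
$x_+=\max\{x,0\}$. In the mean this is at most $E(R-\eta\xi)_+$, where
$\eta$ is the scale of the noise and $\xi$ is a single standard
exponential variable. This function of $\eta$ is $1$-Lipschitz, so the
passage from $v_{t-1}$ to $v_t$ takes one line. Only differences of
losses occur, so negative losses need no separate treatment.

Section~\ref{games} gives the definitions. Section~\ref{main} contains
the algorithm, the theorem and its proof, which relies on no cited
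result. In Section~\ref{example} the same computation is applied to a
learning rate that does not use $\gamma$.

\section{Games with unbounded one-step losses}\label{games}

There are $N\ge2$ experts (with one expert the regret is zero). At step
$t=1,2,\dots$ Learner picks an expert $I_t$, possibly at random. Then
the losses $s^1_t,\dots,s^N_t\in\mathbb R$ are announced, and Learner
loses $s_t=s^{I_t}_t$. We write
$$
s^i_{1:t}=\sum_{j=1}^t s^i_j,\qquad s_{1:t}=\sum_{j=1}^t s_j,\qquad
s^i_{1:0}=0.
$$
As in Theorem~1 of~\cite{Vyu10}, the experts are oblivious: their
losses do not depend on Learner's random choices. Non-oblivious experts
are discussed at the end of Section~\ref{main}.

Following~\cite{Vyu10}, fix $v_0\ge0$ and define the {\it volume} and
the {\it scaled fluctuation} by
$$
\Delta v_t=\max_i|s^i_t|,\qquad v_t=v_{t-1}+\Delta v_t,\qquad
\Fluc(t)=\frac{\Delta v_t}{v_t}.
$$
Throughout, $0/0=0$. The game is {\it non-degenerate} if $v_t\to\infty$.
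An algorithm is {\it asymptotically consistent in the mean} if
$$
\limsup_{T\to\infty}\frac1{v_T}E\bigl(s_{1:T}-\min_i s^i_{1:T}\bigr)\le0.
$$
The {\it range} of the losses at step $t$ satisfies
\begin{equation}\label{range}
R_t:=\max_i s^i_t-\min_i s^i_t\le k\Delta v_t,
\end{equation}
where we put $k=2$ in general and $k=1$ for games with nonnegative
losses.

The bounds (\ref{signed}) and (\ref{nonneg}) are stated in~\cite{Vyu10}
under the convention $v_0=0$, adopted just before the definition of
PROT. We shall allow any $v_0\ge0$, at the price of an additive term
that vanishes for $v_0=0$. The next proposition shows that some such
term is necessary.

\begin{proposition}\label{initial}
Let $C>0$, $v_0\ge4C^2$ and $\gamma(t)=1/(v_0+t)$. For every algorithm
there is a game with two experts and losses in $\{0,1\}$ such that
$\Fluc(t)=\gamma(t)$ for all $t$ and
$$
E(s_1)-\min_i s^i_1>C\gamma(1)^{1/2}\Delta v_1.
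$$
\end{proposition}
{\it Proof}. One of the experts is chosen at step 1 with probability at
least $1/2$. Let this expert always lose 1 and the other always lose 0.
The left side is at least $1/2$, and the right side is
$C/\sqrt{v_0+1}<1/2$. $\triangle$

\section{The FPL algorithm with adaptive weights and its regret}\label{main}

Let $\gamma(t)$ be a non-increasing function with values in $[0,1]$, and
let $c>0$. Put
\begin{equation}\label{rate}
H=1+\ln N,\qquad \mu_t=\sqrt{c\gamma(t)/H},\qquad \eta_t=\mu_tv_{t-1}.
\end{equation}
The learning rate is $1/\eta_t$. The algorithm of~\cite{Vyu10} with
parameter $a>0$ is the case\footnote{There $\mu_t$ is also written as
$a\gamma(t)^{\alpha_t}$, and $\gamma$ is taken small enough to have
$0<\alpha_t<1$. We need neither the exponents $\alpha_t$ nor this
restriction. Computability of $\gamma$ matters only for running the
algorithm.}
\begin{equation}\label{ca}
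c=2a(e^{3/a}-1).
\end{equation}
Let $\xi^1,\dots,\xi^N$ be independent standard exponential variables,
that is, with density $e^{-x}$ on $[0,\infty)$.

\medskip
{\bf FPL algorithm PROT}.

\noindent FOR $t=1,2,\dots$

Follow the expert $I_t=\argmin_i\{s^i_{1:t-1}-\eta_t\xi^i\}$, taking the
least index in case of a tie.

Observe the losses $s^i_t$, suffer $s_t=s^{I_t}_t$, and compute $v_t$ and
$\eta_{t+1}$.

\noindent ENDFOR
\medskip

The perturbations may also be drawn anew at every step. This changes
neither the distribution of each $I_t$ nor the expected loss, so in the
proof we draw them once.

\begin{theorem}\label{thm}
Suppose that $\Fluc(t)\le\gamma(t)$ for all $t$. Then for all $c>0$,
$v_0\ge0$ and $T$ the algorithm {\rm PROT} satisfies
\begin{equation}\label{bound}
E(s_{1:T})\le\min_i s^i_{1:T}+\mu_1v_0\ln N
+K\sqrt{1+\ln N}\sum_{t=1}^T\gamma(t)^{1/2}\Delta v_t,
\end{equation}
where
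$$
K=\sqrt c+\frac{k^2}{2\sqrt c}.
$$
In particular, let $v_0=0$ and let $c$ be given by (\ref{ca}) with
$a\ge40$. Then for every $\epsilon\ge0$ the expected regret is at most
(\ref{signed}), and for nonnegative losses it is at most (\ref{nonneg}).

If the game is non-degenerate and $\gamma(t)\to0$, then {\rm PROT} is
asymptotically consistent in the mean, for all $c>0$ and $v_0\ge0$.
\end{theorem}
{\it Proof}. Put $b_t=\mu_tv_t$. Since $v_t$ does not decrease, $\mu_t$
does not increase, and $\Delta v_t\le\gamma(t)v_t$, we have
\begin{equation}\label{scales}
0\le\eta_t\le b_t,\qquad \eta_{t+1}\le b_t,\qquad
b_t>0\ \mbox{ if }R_t>0.
\end{equation}
Up to inequality (\ref{general}) we use nothing else about these numbers.

Center the perturbed losses, which does not affect the choice of $I_t$,
and define their minimum and the lead of the chosen expert:
$$
X^i_t=s^i_{1:t-1}-\eta_t(\xi^i-1),\qquad
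m_t=\min_iX^i_t,\qquad
G_t=\min_{j\ne I_t}X^j_t-m_t.
$$

\begin{lemma}\label{leader}
For every $t$,
\begin{gather}
0\le E(\xi^{I_t}-1)\le\ln N,\label{noise}\\
E(R_t-G_t)_+\le\frac{R_t^2}{2b_t}+b_t-\eta_t.\label{lead}
\end{gather}
\end{lemma}
{\it Proof}. We drop the index $t$ and write $x^i=s^i_{1:t-1}$.

Let $i_0$ be the least index minimizing $x^i$. Another expert can be
chosen only if it has a larger perturbation, so
$$
\xi^{i_0}\le\xi^I\le\ln N+\sum_{i=1}^N(\xi^i-\ln N)_+.
$$
The outer expressions have means $1$ and $\ln N+1$, which gives
(\ref{noise}).

Next let $\xi$ be a standard exponential variable. We claim that
\begin{equation}\label{dominate}
P\{G>r\}\ge P\{\eta\xi>r\}\qquad\mbox{for all }r\ge0.
\end{equation}
This is trivial for $\eta=0$, so let $\eta>0$. The event $\{G>r\}$ is
the disjoint union of the events $\{\eta\xi^i>Y^i+r\}$, where
$Y^i=x^i-\min_{j\ne i}(x^j-\eta\xi^j)$ is independent of $\xi^i$. The
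tail $P\{\eta\xi>y\}=\min\{1,e^{-y/\eta}\}$ is multiplied by at least
$e^{-r/\eta}$ when $y$ grows by $r$. Since ties have probability zero,
$$
P\{G>r\}\ge e^{-r/\eta}\sum_{i=1}^NP\{\eta\xi^i>Y^i\}
=e^{-r/\eta}P\{G>0\}=e^{-r/\eta},
$$
which is (\ref{dominate}).

Inequality (\ref{lead}) is trivial for $R=0$, so let $R>0$; then $b>0$.
For any random variable $Z\ge0$ we have
$E(R-Z)_+=\int_0^RP\{Z\le r\}\,dr$. Therefore
$$
E(R-G)_+\le E(R-\eta\xi)_+\le E(R-b\xi)_++(b-\eta)E\xi
\le\frac{R^2}{2b}+b-\eta.
$$
The three steps use (\ref{dominate}), $b\ge\eta$, and
$P\{b\xi\le r\}\le r/b$. $\triangle$

\medskip
We return to the theorem. Write $I=I_t$ and $J=I_{t+1}$. By definition,
$m_t=X^I_t$ and
$m_{t+1}=X^J_t+s^J_t-(\eta_{t+1}-\eta_t)(\xi^J-1)$. Hence
\begin{equation}\label{identity}
s_t=m_{t+1}-m_t+\bigl[(s^I_t-s^J_t)-(X^J_t-X^I_t)\bigr]
+(\eta_{t+1}-\eta_t)(\xi^J-1).
\end{equation}
The square bracket is zero if $J=I$ and is at most $R_t-G_t$ otherwise,
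so its mean is bounded by (\ref{lead}). By $\eta_{t+1}\le b_t$ and
(\ref{noise}) at step $t+1$, the mean of the last term is at most
$(b_t-\eta_t)\ln N$. Also,
$$
E(m_{T+1})\le\min_iE(X^i_{T+1})=\min_i s^i_{1:T},\qquad
-E(m_1)=\eta_1E(\xi^{I_1}-1)\le\eta_1\ln N.
$$
Summing (\ref{identity}) over $t\le T$ and taking means gives
\begin{equation}\label{general}
E(s_{1:T})\le\min_i s^i_{1:T}+\eta_1\ln N
+\sum_{t=1}^T\left(\frac{R_t^2}{2b_t}+H(b_t-\eta_t)\right).
\end{equation}

It remains to substitute (\ref{rate}). Steps with $\Delta v_t=0$
contribute nothing. At the other steps, by (\ref{range}) and
$\Delta v_t\le\gamma(t)v_t$, the summand is at most
$$
\left(\frac{k^2\gamma(t)}{2\mu_t}+H\mu_t\right)\Delta v_t
=K\sqrt{H\gamma(t)}\,\Delta v_t.
$$
This proves (\ref{bound}).

The function (\ref{ca}) decreases to $6$ as $a\to\infty$ and is less
than $6.25$ at $a=40$. So for $a\ge40$ we have $2<\sqrt c<5/2$ and
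$K<5/2+k^2/4$. This equals $3.5<2\sqrt6$ for $k=2$ and $2.75<2\sqrt2$
for $k=1$, which gives (\ref{signed}) and (\ref{nonneg}).

Finally, for $n<T$ the sum in (\ref{bound}) is at most
$v_n+\gamma(n)^{1/2}v_T$. Divide by $v_T$, let $T\to\infty$, and then let
$n\to\infty$. This proves consistency. $\triangle$

\medskip
The bound (\ref{bound}) also covers the other tunings
in~\cite{Vyu10}, since $K\le2\sqrt c$ whenever $c\ge k^2/2$. Thus for
$v_0=0$ the bound (\ref{signed}) holds with every $a$ such that
$2a(e^{3/a}-1)<6+\epsilon$, and (\ref{nonneg}) holds with every
$c=a(e^{2/a}-1)<2+\epsilon$. The value $c=k^2/2$ minimizes $K$. It
replaces $6+\epsilon$ by $2$ and $2+\epsilon$ by $1/2$.

As in~\cite{Vyu10}, the result passes to non-oblivious experts. Draw new
perturbations at each step, let the losses at step $t$ depend on the
earlier perturbations, and suppose that $\Fluc(t)\le\gamma(t)$ for all
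$t$ almost surely. The conditional probability $p^i_t$ of choosing
expert $i$ is the same function of the past losses as in an oblivious
game. Theorem~\ref{thm}, applied to the realized sequence of losses,
therefore bounds $\sum_{t\le T}\sum_ip^i_ts^i_t$ almost surely by the
right side of (\ref{bound}). The inner sum is the conditional mean of
$s_t$ given the past. So, if $E(v_T)<\infty$, then (\ref{bound}) holds
with the mean taken on both sides.

\section{An example: a learning rate without $\gamma(t)$}\label{example}

V'yugin asked in the conclusion of~\cite{Vyu10} whether one can be
consistent under the condition $\Fluc(t)\to0$ without being given a
function $\gamma$. For exponential weights a positive answer follows
from the bounds of Cesa-Bianchi, Mansour and Stoltz~\cite{CMS07} in
terms of
$$
Q_t=R_1^2+\dots+R_t^2,\qquad Q_0=0.
$$
Inequality (\ref{general}) gives the same answer for FPL. The tuning is
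of a familiar kind; a similar one is used with Gaussian noise and bounded
losses in~\cite{ALST14}.

\begin{corollary}\label{free}
Run {\rm PROT} with $\eta_t=\sqrt{Q_{t-1}/H}$ in place of (\ref{rate}).
Then in every game with oblivious experts
$$
E(s_{1:T})\le\min_i s^i_{1:T}+2\sqrt{(1+\ln N)Q_T}.
$$
This algorithm is asymptotically consistent in the mean whenever the game
is non-degenerate and $\Fluc(t)\to0$.
\end{corollary}
{\it Proof}. Conditions (\ref{scales}) hold with $b_t=\eta_{t+1}$, and
$\eta_1=0$. Since
$$
R_t^2=H(b_t^2-\eta_t^2)\le2Hb_t(b_t-\eta_t),
$$
the sum in (\ref{general}) is at most $2H\eta_{T+1}=2\sqrt{HQ_T}$.
Further, $R_t^2\le4\,\Fluc(t)\,v_T\Delta v_t$ for $t\le T$, so for $n<T$
$$
Q_T\le Q_n+4v_T^2\sup_{t>n}\Fluc(t).
$$
Hence $Q_T=o(v_T^2)$ under the stated conditions. $\triangle$

\medskip
For instance, for the two zero-sum experts of~\cite[Section~4]{Vyu10},
where $s^2_t=-s^1_t$, Learner's expected gain $-E(s_{1:T})$ is at least
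$$
\Bigl|\sum_{t=1}^Ts^1_t\Bigr|-4\sqrt{(1+\ln2)\sum_{t=1}^T(s^1_t)^2},
$$
with no condition on the fluctuations.

\section{Conclusion}

All assertions of V'yugin's theorem follow from the identity
(\ref{identity}) and the two estimates of Lemma~\ref{leader}, each of
which concerns a single step with a single learning rate. The two
obstacles named in the introduction are handled by the numbers $b_t$.
The scale of the noise may fall freely and may rise as far as $b_t$, and
using $\eta_t$ instead of $b_t$ at step $t$ adds only $b_t-\eta_t$ to
the estimate (\ref{lead}).

We do not claim that the constants are optimal, since the proof always
allows the runner-up to gain the whole range $R_t$ on the leader. It would
be interesting to find the best constant in Corollary~\ref{free} that
exponential perturbations can achieve.

\end{document}
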